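# HOW MUCH DEGREE INFORMATION EXACT MEANS LOSE: SHARP CONSTANTS, LARGE ALPHABETS, AND ARBITRARY EMBEDDINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An exact average of categorical messages reveals a divisor of the number of messages. Recent work showed that, for a fixed number $K$ of one-hot categories with probabilities bounded below, the average loses a vanishing fraction of the Fisher information as the expected degree $\lambda$ grows. We determine the size of this loss and remove the restrictions. For any fixed nonconstant embedding of the categories, the degree loss has exact order $\lambda^{-r/2}$, where $r$ is the rational affine rank of the message vectors. We compute the leading constant at every composition. For almost every composition it depends only on $r$. For one-hot messages we obtain the whole spectrum of the missing information. We also show that the degree loss and the worst-direction loss both equal $e^{-\lambda(1-p_{\max})}+O(\lambda^{-1/2})$, uniformly over all alphabets and compositions. Finally, degree information is retained uniformly over all nonconstant embeddings if and only if $\lambda p_{\min}\to\infty$.

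## 1 INTRODUCTION

A graph neural network with mean aggregation divides the sum of its incoming messages by their number. The number itself is not passed on. For discrete messages, however, it must be a multiple of the reduced denominator of the mean.

Anonymous (2026, Thm. 3) turned this observation into a statistical theorem. Suppose that a node has $\mathrm{Pois}(\lambda)$ neighbors, each sending one of $K$ one-hot vectors with probabilities $p_b\ge\epsilon$. For fixed $K$ and $\epsilon$, the fraction of Fisher information lost by the exact mean tends to zero in every direction. The proof gives the upper bound $O((\log\lambda)^{K+2}\lambda^{-(K-1)/2})$ and no lower bound.

That theorem leaves the true size of the loss undetermined. It also excludes vocabularies that are large or unbalanced relative to the degree, and categories that pass through an embedding before being averaged. We address all three points.

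Our contributions are:

- **The exact loss.** For every fixed nonconstant embedding, we prove matching bounds of order $\lambda^{-r/2}$ and identify the leading constant at every composition (Thm. 3).
- **The spectrum of the missing information.** For one-hot messages, one eigenvalue has order $\lambda^{-(K-1)/2}$ and the others have order $\lambda^{-(K+1)/2}$. For almost every composition they share one explicit constant (Thm. 4).
- **A criterion for all alphabets.** With no restriction on $K$ or $p$, exact proportions asymptotically retain all information if and only if $\lambda(1-p_{\max})\to\infty$ (Thm. 5).
- **A criterion for all embeddings.** Degree information is retained uniformly over nonconstant embeddings if and only if $\lambda p_{\min}\to\infty$. Our rate is optimal up to a doubly logarithmic factor (Thm. 6).

## 2 RELATED WORK

**Degree information in mean aggregation.** Xu et al. (2019) describe the multisets that a mean fails to separate, and Corso et al. (2020) restore cardinality with degree scalers. The closest work is Anonymous (2026). We take from it the model, the retention ratio, the missing-information identity (Prop. 1), and the decoder behind Lemma 2. It also introduced the strategy of counting rational points with small denominators.

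**Denominators of proportions.** Trifonov et al. (2011) describe fractal-like distributions of ratios of counts. Cox (2023) surveys the recovery of a minimum sample size from reported percentages. Our question is how much Fisher information such denominators carry.

**Common divisors and rational points.** Cilleruelo et al. (2015) and Liu et al. (2022) show that a multinomial walk in $\mathbb Z^K$ spends a fraction $1/\zeta(K)$ of its time at primitive points. That density is determined by bounded common divisors. The loss studied here comes from rare common divisors of order $\sqrt\lambda$ or larger. Aggarwal et al. (2026) obtain fine-scale statistics of rational points whose limits depend on whether the base point is rational. A related dependence appears in our constant.

**Anti-concentration and sieves.** Lemma 10 is a modular Littlewood–Offord inequality of a known type (Griggs, 1993; Juškevičius & Šemetulskis, 2017). We prove the version we need by the Fourier method of Halász (1977). Extracting a divisor by multiplying ordered prime factors, as in App. D, is a standard device (Erdős, 1952; Shiu, 1980).

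## 3 PRELIMINARIES AND SETUP

**Neighborhood model.** Let $K\ge2$, and let $p=(p_1,\dots,p_K)$ be a probability vector with positive entries. The counts $N_b\sim\mathrm{Pois}(\lambda p_b)$ are independent, and $N=\sum_bN_b$. An *embedding* assigns to category $b$ a vector $v_b\in\mathbb R^d$. It is *nonconstant* if these vectors are not all equal. The aggregate is

$$H=\frac1N\sum_bN_bv_b,$$

with a separate symbol when $N=0$. For one-hot messages we write $H=R=(N_b/N)_b$. Throughout,

$$Q=\sqrt\lambda,\qquad T=(N-\lambda)/Q,\qquad t_n=(n-\lambda)/Q .$$

**Lattice coordinates.** For a nonconstant embedding, the differences $v_b-v_1$ generate a free abelian group of rank

$$r=\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}\{v_b-v_1\}\in\{1,\dots,K-1\}.$$

Choose a basis of this group, and let $z_b\in\mathbb Z^r$ be the coordinates of $v_b-v_1$. Then $z_1=0$ and the $z_b$ generate $\mathbb Z^r$. Put $S=\sum_bN_bz_b$. The basis is linearly independent over $\mathbb Q$, so $H$ and $S/N$ determine each other. Define

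$$\alpha=\sum_bp_bz_b,\qquad \Sigma=\sum_bp_b(z_b-\alpha)(z_b-\alpha)^\top\succ0 .$$

For one-hot messages we take $r=K-1$ and $S=(N_2,\dots,N_K)$.

**Notation.** For $x\in\mathbb Q^r$, $q(x)$ is the least common denominator of its coordinates. The densities of $\mathcal N(0,1)$ and $\mathcal N(0,\Sigma)$ are $\varphi$ and $\varphi_\Sigma$. The Möbius function is $\mu$, and $\mathbf e(x)=e^{2\pi ix}$. Positive constants $c,C$ may change between lines.

## 4 INFORMATION LOST BY AGGREGATION

Let $F_O$ and $F_H$ be the Fisher information about $(\lambda,p)$ in the full neighborhood and in the aggregate. Let $\eta_\lambda(H)$ be their ratio in the direction that varies $\lambda$ alone. We study

$$D(H)=1-\eta_\lambda(H),\qquad \Delta=I_K-F_O^{-1/2}F_RF_O^{-1/2}.$$

The spectrum of $\Delta$ does not depend on the parameterization. We use the parameters $2\sqrt{\lambda p_b}$. In them $F_O=I_K$, and the degree direction is $\sqrt p=(\sqrt{p_b})_b$.

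**Proposition 1** (Anonymous, 2026, Props. 1 and 8). *With $w=(R_b/\sqrt{p_b})_b$,*

$$D(H)=\mathbb E\operatorname{Var}(T\mid H),\qquad \Delta=\mathbb E\big[\operatorname{Var}(T\mid R)\,ww^\top;\,N>0\big].\tag{1}$$

Indeed, the score of an aggregate is the conditional mean of the full score. The normalized degree score is $T$, and the full score vector is $Nw/Q-Q\sqrt p$. Since $w\cdot\sqrt p=1$, we have $D(R)\le\|\Delta\|_{\rm op}\le1$.

A large known divisor of $N$ makes the conditional variance small.

**Lemma 2.** *Suppose that, on $\{N>0\}$, $q$ is a positive divisor of $N$ determined by $H$. On that event,*

$$\operatorname{Var}(T\mid H)\le\mathbb E[\mathcal E_q\mid H],\qquad \mathcal E_q=4T^2\,\mathbf 1\{q\le2Q|T|\}.$$

The proof is in App. A.

## 5 RATIONAL RANK DETERMINES THE LOSS

### 5.1 The Degree Loss Has an Explicit Leading Constant

A denominator $q=sQ$ confines $T$ to a progression of step $s$. The corresponding Gaussian estimation error is

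$$m(s)=\mathbb E\operatorname{Var}(Z\mid Z\bmod s),\qquad Z\sim\mathcal N(0,1).$$

This function is positive and continuous. It tends to $1$ as $s\to0$ and is $O(e^{-cs})$ (App. B). Define

$$\gamma_r=\frac1{\zeta(r+1)}\int_0^\infty s^{r-1}m(s)\,ds .$$

Rational relations among the coordinates of $\alpha$ enter through

$$\Lambda=\{k\in\mathbb Z^r:k\cdot\alpha\in\mathbb Z\},\qquad \rho(s)=s^r\sum_{k\in\Lambda}e^{-2\pi^2s^2k^\top\Sigma k}.$$

Set $a=\varphi_\Sigma(0)/q(\alpha)$ if $\alpha\in\mathbb Q^r$, and $a=0$ otherwise.

**Theorem 3.** *Fix a nonconstant embedding of rank $r$ and $\epsilon\in(0,1/K)$. Let $\lambda\to\infty$.*

*(i) Uniformly over $p$ with $\min_bp_b\ge\epsilon$,*

$$\lambda^{r/2}D(H)=\sum_{x\in\mathbb Q^r}\frac{m(q(x)/Q)}{q(x)}\,\varphi_\Sigma\big(Q(x-\alpha)\big)+o(1).$$

*For large $\lambda$, both sides lie between two positive constants that depend only on the embedding and $\epsilon$.*

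*(ii) For every fixed $p$,*

$$\lambda^{r/2}D(H)\longrightarrow\kappa(p):=a+\sum_{j\ge1}\frac{\mu(j)}j\int_0^\infty m(js)\,\big(\rho(s)-a\big)\frac{ds}s>0.\tag{2}$$

*The series and integrals converge absolutely.*

*(iii) For Lebesgue-almost every $p$ we have $\Lambda=\{0\}$, and then $\kappa(p)=\gamma_r$.*

The exponent is set by the rank, which can exceed the message dimension. Scalar messages $(0,1,2)$ lose a fraction of order $\lambda^{-1/2}$. Scalar messages $(0,1,\sqrt2)$ lose a fraction of order $\lambda^{-1}$.

The exceptional compositions in (iii) cannot be ignored. Take one-hot messages and $p=(1-2y,y,y)$ with $y$ irrational. Then $\Lambda=\mathbb Z(1,-1)$, and comparing the sum with an integral gives $|\rho(s)-s/(2\sqrt{\pi y})|\le s^2$. Hence $\kappa(p)=\gamma_1/(2\sqrt{\pi y})+O(1)$, which is unbounded as $y\to0$.

### 5.2 The Composition Loss Is Smaller by a Factor of Order $\lambda$

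The same analysis applies to every entry of the missing-information matrix.

**Theorem 4.** *Fix $K\ge2$ and $\epsilon\in(0,1/K)$, and use one-hot messages. In an orthonormal basis beginning with $\sqrt p$, write*

$$\Delta=\lambda^{-(K-1)/2}A\,\Gamma A,\qquad A=\operatorname{diag}(1,\lambda^{-1/2},\dots,\lambda^{-1/2}).$$

*For large $\lambda$, $cI\preceq\Gamma\preceq CI$ uniformly over $\min_bp_b\ge\epsilon$. If $p$ is fixed and its entries are linearly independent over $\mathbb Q$, then $\Gamma\to\gamma_{K-1}I$.*

*Consequently the eigenvalues $\delta_1\ge\dots\ge\delta_K$ of $\Delta$ satisfy*

$$\delta_1\sim D(R)\asymp\lambda^{-(K-1)/2},\qquad \delta_2,\dots,\delta_K\asymp\lambda^{-(K+1)/2}.$$

*In the linearly independent case, each has leading constant $\gamma_{K-1}$.*

Both theorems are proved in App. B.

## 6 LARGE ALPHABETS AND ARBITRARY EMBEDDINGS

We now let the alphabet, the composition and the embedding vary with $\lambda$. All constants in this section are absolute.

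**One-hot messages.** If one category dominates, every neighbor may belong to it, and the mean then says nothing about the degree. Asymptotically, this is the only obstruction.

**Theorem 5.** *For all $K\ge2$, all $p$, and all $\lambda\ge1$,*

$$e^{-\lambda(1-p_{\max})}-\frac C\lambda\ \le\ D(R)\ \le\ \|\Delta\|_{\rm op}\ \le\ e^{-\lambda(1-p_{\max})}+\frac C{\sqrt\lambda}.$$

*Thus, along any sequence of models with $\lambda\to\infty$, each of $D(R)\to0$ and $\|\Delta\|_{\rm op}\to0$ is equivalent to $\lambda(1-p_{\max})\to\infty$.*

The number of categories may greatly exceed $\lambda$, and individual probabilities may be arbitrarily small. By Thm. 3 with $K=2$, the order $\lambda^{-1/2}$ of the upper error term cannot be improved. The proof is in App. C.

**Embedded messages.** An embedding can merge categories or make their contributions cancel. The relevant quantity is then the expected count of the rarest category.

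**Theorem 6.** *Let $M=\lambda p_{\min}\ge16$. For every $K\ge2$, every dimension $d$, and every nonconstant embedding,*

$$D(H)\le C\,\frac{\log\log M}{\sqrt M}.$$

*For every $M\ge16$ and $\lambda\ge3M$, some model with three scalar messages and $\lambda p_{\min}=M$ has $D(H)\ge c/\sqrt M$.*

*Along any sequence of $(\lambda,K,p)$ with $\lambda\to\infty$, the supremum of $D(H)$ over nonconstant embeddings tends to zero if and only if $\lambda p_{\min}\to\infty$.*

For equiprobable categories, the condition is $K=o(\lambda)$. The proof is in App. D.

## 7 COMPARISON WITH REPORTED COMPUTATIONS

Coarse, uncertified quadrature gives $\gamma_1\approx2.60$ and $\gamma_2\approx8.1$. Table 1 rescales retention values reported by Anonymous (2026, App. G). Those compositions are rational, so their limits need not equal $\gamma_r$ exactly. The comparison is only an illustration, and no proof uses it.

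Table 1: Reported losses, multiplied by the power of $\lambda$ from Thms. 3 and 4.

| $p$ | Direction | $\lambda$ | Reported retention | Rescaled loss | $\gamma_{K-1}$ |
|---|---|---|---|---|---|
| (.35, .65) | degree | 64 | .66755 | 2.66 | 2.60 |
| (.35, .65) | degree | 256 | .839257 | 2.57 | 2.60 |
| (.35, .65) | degree | 1024 | .918490 | 2.61 | 2.60 |
| (.35, .65) | composition | 256 | .999366 | 2.60 | 2.60 |
| (.2, .3, .5) | degree | 64 | .86733 | 8.49 | 8.1 |
| (.05, .15, .8) | degree | 64 | .87135 | 8.23 | 8.1 |

## 8 CONCLUSION

For a fixed model, an exact categorical mean loses a fraction $(\kappa(p)+o(1))\lambda^{-r/2}$ of the degree information. Asymptotic retention extends to growing and unbalanced alphabets. The exact condition is $\lambda(1-p_{\max})\to\infty$ for one-hot messages. For degree information under all nonconstant embeddings at once, it is $\lambda p_{\min}\to\infty$.

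**Limitations:** We treat one layer, Poisson degrees and exact arithmetic. For general embeddings we study only the degree direction, with $p$ held fixed. We give no rate for the $o(1)$ in Thm. 3, and we do not know whether the factor $\log\log M$ in Thm. 6 is needed.

## REFERENCES

G. Aggarwal, A. Ghosh, and J. Marklof. Fine-scale statistics for $\mathbb Q^n$. arXiv:2606.09591, 2026.

Anonymous. What mean aggregation retains in GNNs: Degree, precision, and learned readouts. Submission to ICLR 2027, 2026.

H. F. Blichfeldt. Notes on geometry of numbers. *Bull. Amer. Math. Soc.*, 27, 1921.

J. Cilleruelo, J. L. Fernández, and P. Fernández. Visible lattice points in random walks. arXiv:1512.04722, 2015.

G. Corso, L. Cavalleri, D. Beaini, P. Liò, and P. Veličković. Principal neighbourhood aggregation for graph nets. *NeurIPS*, 2020.

N. J. Cox. Speaking Stata: Finding the denominator: Minimum sample size from percentages. *Stata Journal*, 2023.

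P. Erdős. On the sum $\sum_{k=1}^xd(f(k))$. *J. London Math. Soc.*, 27, 1952.

S. W. Graham and G. Kolesnik. *Van der Corput's Method of Exponential Sums*. Cambridge University Press, 1991.

J. R. Griggs. On the distribution of sums of residues. arXiv:math/9304211, 1993.

G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.*, 8, 1977.

T. Juškevičius and G. Šemetulskis. Optimal Littlewood–Offord inequalities in groups. arXiv:1707.01085, 2017.

K. Liu, M. Lu, and X. Meng. Visible lattice points in higher dimensional random walks and biases among them. arXiv:2210.07464, 2022.

H. L. Montgomery and R. C. Vaughan. *Multiplicative Number Theory I*. Cambridge University Press, 2007.

P. Shiu. A Brun–Titchmarsh theorem for multiplicative functions. *J. Reine Angew. Math.*, 313, 1980.

V. Trifonov, L. Pasqualucci, R. Dalla-Favera, and R. Rabadan. Fractal-like distributions over the rational numbers in high-throughput biological and clinical data. *Scientific Reports*, 1:191, 2011.

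K. Xu, W. Hu, J. Leskovec, and S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.

---

**Appendix overview.** App. A collects the basic estimates. App. B proves Thms. 3 and 4, App. C proves Thm. 5, and App. D proves Thm. 6.

## A BASIC ESTIMATES

We use three classical results.

**(F1)** (Blichfeldt, 1921.) A $j$-dimensional polytope with vertices in $\mathbb Z^n$ contains at most $j!\operatorname{vol}_j+j$ lattice points. This is the full-dimensional inequality applied in the affine hull, whose lattice has covolume at least one.

**(F2)** (Van der Corput; Graham & Kolesnik, 1991, Thm. 2.2.) Let $f$ be real and $C^2$ on an interval of length $L\ge1$, with $0<\beta\le|f''|\le B\beta$. The sum of $\mathbf e(f(n))$ over the integers in that interval is $O_B(L\beta^{1/2}+\beta^{-1/2})$.

**(F3)** (Upper-bound sieve; Montgomery & Vaughan, 2007, §3.2.) For $z\ge1$, an interval of length $L$ contains at most $C(L+z)/\log(2z)$ integers with no prime factor $\le z$.

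*Proof of Lemma 2.* Let $\widehat N$ be a multiple of $q$ nearest to $\lambda$. Then $|\widehat N-\lambda|\le|N-\lambda|$, so $|N-\widehat N|\le2Q|T|$. This difference is either zero or at least $q$. Hence $(N-\widehat N)^2/\lambda\le\mathcal E_q$. The conditional mean has no larger squared error than $\widehat N$. □

**Lemma 7** (Local bounds).

*(a) If $X\sim\mathrm{Pois}(\nu)$ and $\sigma=\sqrt{1+\nu}$, then $\Pr(X=k)\le C\sigma^{-1}e^{-|k-\nu|/\sigma}$, with $C$ absolute.*

*(b) Fix a nonconstant embedding and $\epsilon>0$. For $(n,y)\in\mathbb Z^{1+r}$ put $u=(y-n\alpha)/Q$. Uniformly in $(n,y)$ and in $p$ with $\min_bp_b\ge\epsilon$,*

$$Q^{r+1}\Pr(N=n,S=y)\le Ce^{-c(|t_n|+|u|)}\qquad(\lambda\ge1),$$

$$Q^{r+1}\Pr(N=n,S=y)=\varphi(t_n)\varphi_\Sigma(u)+o(1)\qquad(\lambda\to\infty).$$

*Proof.* We begin with (b). Write $W=(N,S)=\sum_bN_ba_b$, where $a_b=(1,z_b)$. These vectors generate $\mathbb Z^{1+r}$. Thus $\sum_b(1-\cos\xi\cdot a_b)$ vanishes on $[-\pi,\pi]^{1+r}$ only at $0$, where its Hessian is positive definite. Whenever all Poisson means are at least a fixed multiple of $\lambda$, the characteristic function of $W$ is therefore bounded by $e^{-c\lambda|\xi|^2}$ on this cube.

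Fourier inversion now bounds every atom by $CQ^{-r-1}$. Rescaling $\xi$ by $1/Q$ and using dominated convergence gives the uniform Gaussian approximation. Its form follows because $(T,(S-N\alpha)/Q)$ has covariance $\operatorname{diag}(1,\Sigma)$ and the shear has determinant one.

For the decay at a point $\omega$, tilt the law by $e^{\theta\cdot W}$, where $\theta$ has length $1/Q$ and points along $\omega-\mathbb EW$. Then

$$\Pr(W=\omega)=\Pr\nolimits_\theta(W=\omega)\,e^{-|\omega-\mathbb EW|/Q}\exp\Big\{\lambda\sum_bp_b(e^{\theta\cdot a_b}-1-\theta\cdot a_b)\Big\}.$$

The last factor is bounded. The tilted counts are independent Poisson variables with means $\lambda p_be^{\theta\cdot a_b}\ge c\lambda$, so the atom bound applies to the first factor.

For (a), tilt in the same way with $\theta=\pm1/\sigma$. By Stirling's formula, every atom of $\mathrm{Pois}(\nu e^\theta)$ is at most $C/\sigma$. □

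**Lemma 8** (Rational points in a ball). *For $\alpha\in\mathbb R^r$, $U\ge1$ and $h>0$,*

$$\#\{x\in\mathbb Q^r:q(x)\le U,\ |x-\alpha|\le h\}\le1+C_r\,(U^2h+U^{r+1}h^r).$$

*Proof.* For $h>1$, use the trivial bound $U(2Uh+1)^r$. Let $h\le1$, translate so that $\alpha\in[0,1)^r$, and suppose that there are $n\ge2$ points.

The lattice vectors $q(x)(1,x)$ are pairwise nonparallel. They span a subspace of dimension $j$ with $2\le j\le\min(n,r+1)$. Their convex hull with the origin lies within distance $Uh$ of the segment from $0$ to $U(1,\alpha)$. Projecting this segment orthogonally onto the subspace shows that the hull has $j$-volume at most $C_rU(Uh)^{j-1}$. By (F1),

$$n\le j(n+1-j)\le C_rU(Uh)^{j-1}.$$

Since $1\le j-1\le r$, the claim follows. □

## B PROOFS OF THE SHARP ASYMPTOTICS

We write the loss as a sum over the possible values of the mean. Each term is approximately a discrete Gaussian variance, which depends on the denominator $q$ and on the phase $\lambda/q$ modulo one. An exponential-sum estimate averages out the phase. A sieve and Poisson summation then evaluate the remaining sum.

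In this appendix, constants may depend on the embedding, on $\epsilon$, and on a fixed polynomial $P$ on $\mathbb R^r$. "Uniformly" means over $\min_bp_b\ge\epsilon$. For $x\in\mathbb Q^r$ put

$$s_x=q(x)/Q,\qquad u_x=Q(x-\alpha).$$

Let $\psi=P\varphi_\Sigma$ and $\widehat\psi(\xi)=\int\psi(u)\mathbf e(-\xi\cdot u)\,du$. For a function $f$ on $(0,\infty)\times\mathbb R/\mathbb Z$, define

$$J(P)=Q^r\,\mathbb E\big[\operatorname{Var}(T\mid H)\,P(u_{S/N});\,N>0\big],\qquad \mathcal S(f)=\sum_{x\in\mathbb Q^r}\frac{f(s_x,\lambda/q(x))}{q(x)}\,\psi(u_x).$$

Functions of $s$ alone are treated as constant in the second argument. Put $\rho_\psi(s)=s^r\sum_{k\in\Lambda}\widehat\psi(sk)$. Let $a_\psi=\psi(0)/q(\alpha)$ if $\alpha\in\mathbb Q^r$, and $a_\psi=0$ otherwise.

**Proposition 9.** *Uniformly, $J(P)=\mathcal S(m)+o(1)$ and $\mathcal S(m)=O(1)$. For fixed $p$,*

$$J(P)\longrightarrow a_\psi+\sum_{j\ge1}\frac{\mu(j)}j\int_0^\infty m(js)\big(\rho_\psi(s)-a_\psi\big)\frac{ds}s,\tag{3}$$

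*with absolute convergence. If $\Lambda=\{0\}$, the limit is $\gamma_r\int\psi$.*

*Proof.* **Step 1: summable weights.** Fix any $c>0$. Apply Lemma 8 with radii $k/Q$, $k\ge1$, and sum over $k$. For $U\ge1$ this gives

$$\sum_{U\le q(x)<2U}\frac{e^{-c|u_x|}}{q(x)}\le C\Big(\frac1U+\frac UQ+\frac{U^r}{Q^r}\Big).$$

Summing over dyadic $U$ gives, for $L\ge1$ and $0<\tau\le1$,

$$\sum_x\frac{e^{-c(s_x+|u_x|)}}{q(x)}\le C,\qquad \sum_{L\le q(x)\le\tau Q}\frac{e^{-c|u_x|}}{q(x)}\le C\Big(\frac1L+\tau\Big).\tag{4}$$

Applying the first bound with $c/2$ shows that the terms with $s_x+|u_x|>B$ contribute $O(e^{-cB/2})$ to it.

**Step 2: Gaussian replacement.** Fix $x$, and write $q=q(x)$ and $s=s_x$. For $n\in q\mathbb Z$, let $\pi_x(n)=Q^{r+1}\Pr(N=n,S=nx)$ if $n>0$, and $\pi_x(n)=0$ otherwise. Then

$$J(P)=\sum_x\frac{P(u_x)}{q(x)}L_x,\qquad L_x=\min_h\ s\sum_{n\in q\mathbb Z}(t_n-h)^2\pi_x(n).$$

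Lemma 7(b) applies with $u=(n/\lambda)u_x$ and gives

$$\pi_x(n)\le Ce^{-c(|t_n|+|u_x|)}.\tag{5}$$

This is immediate for $n\ge\lambda/2$. If $n<\lambda/2$ and $\pi_x(n)>0$, then $x$ lies in the convex hull of the $z_b$. In that case $|u_x|\le CQ\le2C|t_n|$, and (5) again follows.

The numbers $t_n$ form the progression $s(\mathbb Z-\lambda/q)$. Take $h$ to be an element nearest to zero. Every other element has $|t_n|\ge s/2$ and $|t_n-h|\le2|t_n|$. Absorbing $t_n^2$ into the exponential and summing a geometric series gives

$$L_x\le Ce^{-c(s_x+|u_x|)}.\tag{6}$$

The Gaussian counterpart of $L_x$ is built from

$$V(s,\theta)=\min_h\ s\sum_{t\in s(\mathbb Z-\theta)}(t-h)^2\varphi(t).$$

This function is positive and continuous. The argument for (6) gives $V\le Ce^{-cs}$. Riemann sums give $V(s,\theta)\to1$ as $s\to0$, uniformly in $\theta$. Conditioning $Z$ on its residue shows that $m(s)=\int_0^1V(s,\theta)\,d\theta$. This proves the properties of $m$ stated in Sec. 5.1, and (4) gives $\mathcal S(m)=O(1)$.

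Now restrict to $s_x+|u_x|\le B$. We have $L_x=M_2-M_1^2/M_0$, where $M_i=s\sum_nt_n^i\pi_x(n)$. Uniformly in this range,

$$M_i=\varphi_\Sigma(u_x)\,s\sum_{n\in q\mathbb Z}t_n^i\varphi(t_n)+o(1),\qquad i=0,1,2.$$

To see this, apply Lemma 7(b) to the at most $1+2B'/s$ terms with $|t_n|\le B'$, for which $n/\lambda\to1$. Bound the other terms by (5), and let $B'\to\infty$.

The main term for $M_0$ is bounded below in this range. Therefore $L_x=V(s_x,\lambda/q)\varphi_\Sigma(u_x)+o(1)$ there. Summing with (4) and (6), and letting $B\to\infty$, gives

$$J(P)=\mathcal S(V)+o(1)\quad\text{uniformly}.\tag{7}$$

**Step 3: removing the coprimality condition.** Let $f$ be continuous and supported in $\tau\le s\le1/\tau$. The sum $\mathcal S(f)$ runs over pairs $(q,y)\in\mathbb N\times\mathbb Z^r$ with $\gcd(q,y)=1$, where $x=y/q$. Fix $Y\ge2$, and let $\Pi$ be the product of the primes up to $Y$. Extend the sum to all pairs with $\gcd(q,y,\Pi)=1$.

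Each added pair is $g\,q(x)(1,x)$, where $g>Y$ has no prime factor $\le Y$. For a given $x$, it contributes only if $g\in[\tau^2L,L]$, where $L=Q/(\tau q(x))$. If such a $g$ exists, then $L>Y$ and $s_x\le1/\tau$. By (F3), the sum of $1/g$ over these $g$ is $O_\tau(1/\log Y)$. By (4), the extension therefore changes $\mathcal S(f)$ by $O_f(1/\log Y)$.

Insert the identity $\mathbf 1\{\gcd(q,y,\Pi)=1\}=\sum_{j\mid\gcd(q,y,\Pi)}\mu(j)$, and replace $(q,y)$ by $(jq,jy)$. Poisson summation gives, for every $s>0$,

$$\sum_{y\in\mathbb Z^r}\psi\Big(\frac{y-q\alpha}s\Big)=s^r\sum_{k\in\mathbb Z^r}\widehat\psi(sk)\,\mathbf e(-qk\cdot\alpha).\tag{8}$$

With $s=q/Q$, we obtain

$$\mathcal S(f)=\sum_{j\mid\Pi}\frac{\mu(j)}j\sum_{k\in\mathbb Z^r}\frac1Q\sum_{q\ge1}f\Big(js,\frac\lambda{jq}\Big)s^{r-1}\widehat\psi(sk)\,\mathbf e(-qk\cdot\alpha)+O_f\Big(\frac1{\log Y}\Big).\tag{9}$$

For fixed $Y$, the variable $s$ stays in a compact subset of $(0,\infty)$. The series over $k$ therefore converges uniformly in $\lambda\ge1$ and $p$.

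**Step 4: averaging the phase.** First take $f(s,\theta)=f_0(s)\mathbf e(l\theta)$, where $l$ is a nonzero integer and $f_0$ is smooth and compactly supported in $(0,\infty)$. For fixed $j$ and $k$, the phase in (9) is $l\lambda/(jq)-qk\cdot\alpha$. On the range $q\asymp Q$, its second derivative has size $\asymp1/Q$ and does not depend on $\alpha$.

By (F2) and partial summation, the normalized sum over $q$ is $O(Q^{-1/2})$. Letting $\lambda\to\infty$ and then $Y\to\infty$ shows that $\mathcal S(f)\to0$ uniformly.

By (4), for any fixed $c>0$ and any $f$,

$$|\mathcal S(f)|\le C\sup_{s,\theta}e^{cs}|f(s,\theta)|.$$

The function $V-m$ is continuous, has mean zero in $\theta$, vanishes uniformly as $s\to0$, and decays exponentially. For small $c$, it is therefore a limit in this weighted norm of finite sums of the functions just treated: cut off in $s$, take Fejér means in $\theta$, and smooth the coefficients. Hence $\mathcal S(V-m)\to0$ uniformly. With (7), this proves the first assertion.

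**Step 5: the limit for fixed $p$.** We first check that

$$|\rho_\psi(s)-a_\psi|\le C_p\,(s+s^r).\tag{10}$$

If $\alpha\notin\mathbb Q^r$, then $\Lambda$ has rank at most $r-1$. Thus $\sum_{k\in\Lambda}|\widehat\psi(sk)|\le C_p(1+s^{1-r})$, which gives (10). If $\alpha\in\mathbb Q^r$, average (8) over $q=1,\dots,q(\alpha)$ with $s$ fixed. This gives

$$\rho_\psi(s)=\frac1{q(\alpha)}\sum_{y\in\mathbb Z^r+\mathbb Z\alpha}\psi(y/s).$$

The term $y=0$ is $a_\psi$, and the other terms total $O_p(s^r)$. This proves (10). It follows that $\int m(js)|\rho_\psi(s)-a_\psi|\,ds/s=O_p(1/j)$, so (3) converges absolutely.

Let $f=f(s)$ be continuous and compactly supported in $(0,\infty)$. In (9), the terms with $k\in\Lambda$ are Riemann sums. The other terms tend to zero, because $\mathbf e(-qk\cdot\alpha)$ then has bounded partial sums. The main term of (9) thus tends to

$$\sum_{j\mid\Pi}\frac{\mu(j)}j\int f(js)\big(\rho_\psi(s)-a_\psi\big)\frac{ds}s+a_\psi\prod_{\substack{\ell\le Y\\ \ell\text{ prime}}}\Big(1-\frac1\ell\Big)\int f(s)\frac{ds}s .$$

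The product tends to zero as $Y\to\infty$. Therefore

$$\lim_{\lambda\to\infty}\mathcal S(f)=\sum_{j\ge1}\frac{\mu(j)}j\int f(js)\big(\rho_\psi(s)-a_\psi\big)\frac{ds}s.\tag{11}$$

Take $f=m\chi$, where $0\le\chi\le1$ is a continuous compactly supported cutoff equal to one on $[\tau,1/\tau]$. Fix $L$, with $L>q(\alpha)$ if $\alpha\in\mathbb Q^r$. The remainder $\mathcal S(m(1-\chi))$ has three parts.

- The terms with $q(x)<L$ tend in total to $a_\psi$. These points lie in a fixed lattice, so only $x=\alpha$ survives, and $m(s)\to1$ as $s\to0$.
- The terms with $L\le q(x)\le\tau Q$ total $O(1/L+\tau)$, by (4).
- The terms with $q(x)>Q/\tau$ total $O(e^{-c/\tau})$, by Step 1.

Letting $L\to\infty$ and $\tau\to0$, with dominated convergence in (11), proves (3).

If $\Lambda=\{0\}$, then $a_\psi=0$ and $\rho_\psi(s)=s^r\int\psi$. The identity $\sum_j\mu(j)j^{-r-1}=1/\zeta(r+1)$ gives the last assertion. □

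*Proof of Theorem 3.* By (1), $\lambda^{r/2}D(H)=J(1)$. Prop. 9 gives both formulas and the uniform upper bound.

For the lower bound, let $Q\ge6$ and let $\mathcal B\subset\mathbb R^r$ be any closed ball of radius $\sqrt r$. For each integer $n\in(Q/2,Q]$, rounding gives a point $x\in n^{-1}\mathbb Z^r$ with $u_x\in\mathcal B$. There are at least $Q/3$ such integers. A given $x$ arises from at most $Q/q(x)$ of them, because $q(x)\mid n$. Hence

$$\sum_{q(x)\le Q,\ u_x\in\mathcal B}\frac1{q(x)}\ge\frac13 .\tag{12}$$

Center $\mathcal B$ at the origin. Since $m\ge c$ on $(0,1]$ and $\varphi_\Sigma\ge c$ on $\mathcal B$, we obtain $\mathcal S(m)\ge c$. This completes (i) and shows that $\kappa(p)>0$.

Finally, let $k\ne0$. The affine function $p\mapsto k\cdot\alpha$ is nonconstant on the simplex, because $z_1=0$ and the $z_b$ span $\mathbb R^r$. Thus $\Lambda\ne\{0\}$ only on a countable union of hyperplane sections, which proves (iii). □

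*Proof of Theorem 4.* Let $u=u_{S/N}$. The vector $w-\sqrt p$ is orthogonal to $\sqrt p$ and linear in $u$. Its squared norm is

$$\sum_b(R_b-p_b)^2/p_b=u^\top\Sigma^{-1}u/\lambda .$$

In a suitable orthonormal basis beginning with $\sqrt p$, we therefore have $w=A\,(1,\Sigma^{-1/2}u)$. The claims do not depend on how the basis is completed. By (1), $\Gamma$ is obtained by applying $J$ entrywise to $(1,\Sigma^{-1/2}u)(1,\Sigma^{-1/2}u)^\top$.

The matrices $\Sigma$ range over a compact set of positive definite matrices. Apply Prop. 9 to the monomials of degree at most two. This gives $\Gamma\preceq CI$, and it gives $\Gamma\to\gamma_{K-1}I$ when $\Lambda=\{0\}$. For one-hot messages, $\Lambda=\{0\}$ is equivalent to linear independence of $p_1,\dots,p_K$ over $\mathbb Q$.

For the lower bound, let $P(u)=(h_0+h\cdot u)^2$ with $h_0^2+|h|^2=1$ and $h_0\ge0$. Center $\mathcal B$ at $(1+\sqrt r)h/|h|$, or at $0$ if $h=0$. On this ball, $h_0+h\cdot u\ge h_0+|h|\ge1$. Prop. 9 and (12) give $J(P)\ge c$ for large $\lambda$. By linearity in the coefficients of $P$, this is uniform in $(h_0,h)$. Hence $\Gamma\succeq cI$.

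The eigenvalue orders and constants follow from monotonicity of eigenvalues under $\preceq$. Finally,

$$D(R)\le\delta_1\le\operatorname{tr}\Delta=D(R)+O(\lambda^{-(K+1)/2}).\qquad\square$$

## C PROOF OF THE BOUND FOR ALL ALPHABETS

We merge the categories into two groups and decode the degree from the single resulting fraction. The spacing of fractions controls the error when both the fraction and its numerator are positive. The event that the numerator vanishes supplies the exponential term. All constants are absolute.

*Proof of Theorem 5.* By enlarging $C$, we may assume $\lambda\ge3$. Suppose that $p_1=p_{\max}$. If $p_1\ge1/3$, let $\mathcal A=\{2,\dots,K\}$. Otherwise, add categories to $\mathcal A$ until its mass first reaches $1/3$. In both cases its mass $\beta$ is at most $2/3$.

Put $X=\sum_{b\in\mathcal A}N_b$ and $Y=N-X$. These are independent Poisson variables with means $\nu=\lambda\beta$ and $\nu'=\lambda-\nu\ge\lambda/3$. Let $\sigma=\sqrt{1+\nu}$, so that $\beta Q\le\sigma\le Q$.

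For a unit vector $h\in\mathbb R^K$, Jensen's inequality gives

$$(h\cdot w)^2\le\sum_bh_b^2R_b/p_b.\tag{13}$$

We split the expectation for $h^\top\Delta h$ in (1) according to whether $X>0$. This event is determined by $R$.

**The event $X>0$.** Let $q$ be the reduced denominator of $X/N$. By Lemma 2 and (13), this event contributes at most

$$\max_b\ \mathbb E[\mathcal E_qR_b/p_b;\,X>0].$$

Given $(X,Y)$, the mean of $R_b/p_b$ is at most $3$ for $b\notin\mathcal A$. It equals $(\lambda/N)(X/\nu)$ for $b\in\mathcal A$. For $N\ge1$ we have $\lambda/N\le2+4T^2$, and $(x/\nu)\Pr(X=x)=\Pr(X=x-1)$. Lemma 7(a) therefore bounds the contribution by

$$\frac C{\sigma Q}\sum_{(x,y)\in\mathcal D}(1+t_{x+y}^4)\exp\Big(-\frac{|x-\nu|}\sigma-\frac{|y-\nu'|}{2Q}\Big).\tag{14}$$

Here $\mathcal D$ consists of the pairs $x\ge1$, $y\ge0$ with $q(x/n)\le2|n-\lambda|$, where $n=x+y$.

For an integer $t\ge1$, let $\mathcal D_t$ be the part of $\mathcal D$ with $|x-\nu|\le t\sigma$ and $|y-\nu'|\le tQ$. We claim that

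$$|\mathcal D_t|\le Ct^3\sigma.\tag{15}$$

If $t>Q/4$, the whole box has at most $9t^2\sigma Q\le36t^3\sigma$ points. Suppose that $t\le Q/4$. On $\mathcal D_t$ we then have $|n-\lambda|\le2tQ\le\lambda/2$ and $q\le4tQ$. Moreover,

$$\Big|\frac xn-\beta\Big|=\frac{|(1-\beta)(x-\nu)-\beta(y-\nu')|}n\le\frac{4t\sigma}\lambda .$$

Because $x\ge1$, it follows that $1/q\le x/n\le2\sigma/Q$.

Distinct fractions with denominators in $[U,2U)$ differ by at least $1/(4U^2)$. So at most $1+32U^2t\sigma/\lambda$ of them occur. Each comes from at most $1+4tQ/q\le8tQ/U$ pairs. Summing over $U=2^iQ/(2\sigma)\le4tQ$ with $i\ge0$ gives

$$|\mathcal D_t|\le\sum_U\frac{8tQ}U\Big(1+\frac{32U^2t\sigma}\lambda\Big)\le Ct^3\sigma .$$

This proves (15). Thus (14) is at most $CQ^{-1}\sum_{t\ge1}t^7e^{-(t-1)/2}\le C/Q$.

**The event $X=0$, $N>0$.** First suppose that $p_1<1/3$, so that $\nu\ge\lambda/3$. Use (13) and $\operatorname{Var}(T\mid R)\le\mathbb E[T^2\mid R]$. The contribution is at most

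$$3\,\mathbb E[T^2;X=0]=3e^{-\nu}(\nu'+\nu^2)/\lambda\le C/Q .$$

The lower bound of the theorem is trivial in this case, because $e^{-\lambda(1-p_1)}\le C/\lambda$.

Now suppose that $p_1\ge1/3$. The event is $\{R=(1,0,\dots,0)\}$, and $\nu=\lambda(1-p_1)$. Its contribution to $D(R)$ is exactly

$$\frac{e^{-\nu}}\lambda\Pr(Y>0)\operatorname{Var}(Y\mid Y>0)=\frac{e^{-\nu}}\lambda\Big(\nu'-\frac{\nu'^2}{e^{\nu'}-1}\Big).$$

Since $\nu'^2/(e^{\nu'}-1)\le2$ and $\nu e^{-\nu}\le1$, this lies between $e^{-\nu}-3/\lambda$ and $p_1e^{-\nu}$. The first estimate gives the lower bound. On this event $(h\cdot w)^2\le1/p_1$, so its contribution to $h^\top\Delta h$ is at most $e^{-\nu}$. Adding the two contributions gives the upper bound. □

## D PROOF OF THE BOUND FOR ALL EMBEDDINGS

The lattice coordinates of an embedding can be arbitrarily large, so the spacing argument no longer gives a uniform bound. We use divisibility instead. The decoder fails only if the message sum shares a large factor with the degree. We first bound the probability of each such factor, and then count the factors that need to be considered.

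Keep only the first lattice coordinate. In this appendix the $z_b$ are therefore integers with $z_1=0$ and greatest common divisor one. The ratio $S/N$, where $S=\sum_bN_bz_b$, is still determined by $H$.

**Lemma 10.** *For all integers $g,n\ge1$,*

$$\Pr(g\text{ divides }S\mid N=n)\le\frac1g+\frac3{\sqrt{np_{\min}}}.$$

*Proof.* For $j\in\mathbb Z/g\mathbb Z$, put

$$\chi_j=\sum_bp_b\,\mathbf e(jz_b/g),\qquad \delta(j)=\max_b\|jz_b/g\|,$$

where $\|\cdot\|$ is the distance to the nearest integer. For each $b\ne1$,

$$1-|\chi_j|^2=\sum_{b'}p_{b'}|\mathbf e(jz_{b'}/g)-\chi_j|^2\ge\frac{p_{\min}}2|\mathbf e(jz_b/g)-1|^2\ge8p_{\min}\|jz_b/g\|^2 .$$

Fourier inversion therefore bounds the probability by $g^{-1}\sum_je^{-4np_{\min}\delta(j)^2}$.

The function $\delta$ is symmetric and subadditive, and it vanishes only at $0$. It satisfies $\delta(kj)=k\delta(j)$ for integers $k\ge0$ with $k\delta(j)\le1/2$.

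We claim that $B_u=\{j:\delta(j)\le u\}$ has at most $6ug$ nonzero elements. We may assume that $u\le1/6$ and that $B_u$ has a nonzero element. Some multiple $j_1$ of this element has $2u<\delta(j_1)\le3u$. The translates $B_u+ij_1$ with $0\le i\le1/(6u)$ are then pairwise disjoint, which proves the claim.

Integrating over these level sets bounds the probability by

$$\frac1g+6\int_0^\infty e^{-4np_{\min}u^2}du\le\frac1g+\frac3{\sqrt{np_{\min}}}.\qquad\square$$

*Proof of Theorem 6.* Since $D(H)\le1$, we may assume for the upper bound that $M$, and hence $\lambda$, is large. Let $G=\gcd(S,N)$ and $q=N/G$.

For an integer $1\le t\le t_0=\lfloor\lambda^{1/4}/4\rfloor$, put

$$I_t=\{n\in\mathbb Z:|n-\lambda|\le tQ\}\subset[\lambda/2,2\lambda],\qquad y=\min\{\sqrt M,\ Q/(4t)\}.$$

Then $2\le y\le Q$ and $1/y\le4t/\sqrt M$. By Lemma 10,

$$\Pr(g\text{ divides }S\mid N=n)\le6/y\qquad(g\ge y,\ n\in I_t).\tag{16}$$

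If $N\in I_t$ and $q\le2Q|T|$, then $G\ge Q/(4t)\ge\max(y,\lambda^{1/4})$. We claim that

$$\sum_{n\in I_t}\Pr\big(G\ge Q/(4t)\mid N=n\big)\le\frac{CtQ\log\log M}y.\tag{17}$$

Write $G=G_1G_2$, where $G_1$ contains exactly the prime factors smaller than $y$. We split the event in (17) into two cases.

**Case $G_1<y$.** Here $G_2>1$, so $G_2\ge y>G_1$. Hence $G_2\ge\sqrt G\ge\lambda^{1/8}$. Let $\operatorname{ord}_\ell(n)$ be the exponent of the prime $\ell$ in $n$. By (16),

$$\mathbb E[\log G_2\mid N=n]\le\frac6y\sum_{\ell\ge y}\operatorname{ord}_\ell(n)\log\ell\le\frac{6\log(2\lambda)}y .$$

By Markov's inequality, this case has conditional probability at most $C/y$. It contributes at most $CtQ/y$ to (17).

**Case $G_1\ge y$.** Multiply the prime factors of $G_1$, with multiplicity and in nonincreasing order, until the product first reaches $y$. The result $g$ divides both $S$ and $n$. It satisfies $y\le g<y^2$, and all its prime factors exceed $g/y$.

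Thus $g\in[U,2U)$ for some $U=2^jy$ with $0\le j\le\log_2y$, and $g$ has no prime factor $\le2^j$. For each $j$, we count all pairs $(g,n)$ in which $g$ has these two properties and divides $n\in I_t$.

- Suppose that $U\le Q$. By (F3), there are at most $CU/(j+1)$ choices of $g$. Each has at most $3tQ/U$ multiples in $I_t$. This gives at most $CtQ/(j+1)$ pairs.
- Suppose that $U>Q$. The cofactor $n/g$ lies in $[\lambda/(4U),2\lambda/U]$, so it takes at most $2\lambda/U$ values. For each value, $g$ lies in an interval of length at most $8tU/Q$. It has no prime factor $\le U/Q$, because $U/Q\le2^j$. By (F3), there are at most $CtQ/\log(2U/Q)$ pairs.

Each bound sums over $j$ like a harmonic series with at most $1+\log_2y$ terms. The total number of pairs is therefore at most $CtQ\log\log M$. A union bound with (16) completes the proof of (17).

Now apply Lemma 2, and split its expectation over the ranges $t-1\le|T|\le t$. On such a range, Lemma 7(a) gives $\Pr(N=n)\le CQ^{-1}e^{-t/2}$. The range $|T|>t_0$ contributes at most $4\mathbb ET^4/t_0^2\le C/Q$. Hence

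$$D(H)\le\frac CQ+C\,\frac{\log\log M}{\sqrt M}\sum_{t\ge1}t^4e^{-t/2}\le C\,\frac{\log\log M}{\sqrt M}.$$

**Lower bound.** Take $p=(M/\lambda,M/\lambda,1-2M/\lambda)$ and scalar messages $(1,-1,0)$. If $N_1=N_2\ge1$, then $H=0$ for every value of $N_3$. Therefore

$$D(H)\ge\mathbb E\operatorname{Var}(T\mid H,N_1,N_2)\ge p_3\Pr(N_1=N_2\ge1).$$

By Chebyshev's inequality, the integers within $2\sqrt M$ of $M$ carry at least $3/4$ of the $\mathrm{Pois}(M)$ mass. They are all positive, and there are at most $4\sqrt M+1$ of them. Cauchy–Schwarz gives $\Pr(N_1=N_2\ge1)\ge c/\sqrt M$. Since $p_3\ge1/3$, the bound follows.

**The criterion.** Sufficiency follows from the upper bound. For necessity, embed a rarest category as $1$ and all others as $0$. The aggregate is then a binary proportion whose larger probability is $1-p_{\min}$. Thm. 5 gives $D(H)\ge e^{-\lambda p_{\min}}-C/\lambda$. So the supremum over embeddings can tend to zero only if $\lambda p_{\min}\to\infty$. □
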